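# Transfer Learning Under High-Dimensional Graph Convolutional Regression When the Source Network Depends on the Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer learning replaces costly node labels in a target network with plentiful labels from a source network. Existing guarantees for the Graph Convolutional Regression (GCR) model require an Erdős–Rényi graph drawn independently of the node features, although real edges form because of those features. We remove this requirement for two-class GCR with a fully labeled source whose features have an independent Gaussian component. The source graph may be any function of the features with maximum degree $\Delta$.

At fixed degree and depth, such a graph conceals at most $2\Delta$ sparse directions of the coefficient vector. For standard Gaussian features, some graph conceals exactly that many. This determines the cost of transfer. Consider $s$-sparse coefficients in $\mathbb R^d$ at $\ell_1$ distance $h$, bounded source logits, a sub-Gaussian target design and a sufficiently large source of size $n$. The minimax squared error from $n_0$ target labels is then of order

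$$\frac{\Delta}{n_0}+\min\Big\{h^2,\ h\sqrt{\frac{\log d}{n_0}}\Big\}.$$

The lower bound needs $\Delta\le s\lesssim\sqrt d$, $n_0\gtrsim\Delta^6\log^2n$ and moderate $h$. Our upper bound is attained in polynomial time once $n$ also exceeds roughly $s^2$. A lower bound for low-degree polynomials gives evidence that this quadratic requirement is necessary.

## 1 Introduction

In citation, social and biological networks, the class of a node is predicted from its own high-dimensional features and those of its neighbors. Labels are often scarce in the network of interest and plentiful in a related one. Chen et al. [1] gave this problem a statistical form. In their GCR model, labels follow a sparse logistic regression on graph-aggregated features. Their method, Trans-GCR, fits a lasso to the source and corrects it on the target. They proved the rate $s\log d/n$ for one convolution layer on an Erdős–Rényi graph, and conjectured a transfer rate in that setting.

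Their analysis needs the graph to be independent of the features. In a citation network, however, papers cite each other because of what they contain. This dependence matters because aggregation can cancel a feature. If each node is matched to a node with nearly the opposite value of some feature, that feature almost vanishes after convolution, and the source labels say almost nothing about its coefficient. We ask how much of the source's value can be lost when nothing is assumed about how its edges were formed.

Earlier work falls into three groups. First, high-dimensional transfer theory treats independent observations [3, 4] or Erdős–Rényi networks [1, 2]. It rests on restricted eigenvalue conditions, which the matching example violates. Second, work on graph convolution under distribution shift ties the graph to the nodes through a specific model, such as a block model [5] or a graphon [6]. Third, Kelner et al. [7] study sparse linear regression with independent Gaussian rows and a few outlying eigenvalues. They obtain prediction error of order $s^4\log d/n$ in polynomial time. They, and independently Buhai et al. [8], also give low-degree evidence for an $s^2$ sample barrier. None of these results covers a network chosen arbitrarily after the features are seen.

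We show that the source still locates its coefficient vector up to an affine subspace whose dimension depends only on the degree. Our method computes this subspace from the source and fits the remaining parameters on the target. Under the assumptions of Section 4, we prove the following.

1. At every fixed degree and depth, a graph can conceal at most $2\Delta$ sparse directions, and this is attained for standard Gaussian features. The count does not grow with the receptive field.
2. With a large source, and in the range stated in Theorem 2, an arbitrary source graph adds $\Delta/n_0$ to the minimax rate. For $h=0$, this replaces the target-only rate $s\log d/n_0$.
3. Convex programs attain the same bound as exhaustive search when $n$ exceeds $s^2$ by a factor depending on the degree, the depth, the noise level, the logit bound and $\log(nd)$.
4. Polynomially below $s^2$ source nodes, low-degree polynomials fail even when $\Delta=1$.

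## 2 Graph Convolutional Regression Model

Let $A$ be the adjacency matrix of a simple undirected graph on $n$ nodes. Put $\tilde A=A+I_n$, let $\tilde D$ be its degree matrix, and let

$$S=\tilde D^{-1/2}\tilde A\tilde D^{-1/2},\qquad\text{so that }\|S\|_{\rm op}\le1.$$

We write $\|v\|_n=\|v\|_2/\sqrt n$ for $v\in\mathbb R^n$, and $\psi(x)=\log(1+e^x)$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute entry. The letters $c,C$ denote positive absolute constants that may change from line to line. Throughout, $n\ge4$, $d\ge2$, $\Delta\ge1$ and $q=\Delta+1$.

### 2.1 Related Work: Matching and Balancing

Concealing features with a matching is the optimal matching problem of Ajtai, Komlós and Tusnády [9]. Its Gaussian version is treated in [10], and Turner et al. [12] study the balancing of Gaussian vectors between two large groups. We need partitions into many small groups with nearly zero sums. Our construction borrows the use of a negative Sobolev norm from [10, 11], and applies it to the joint law of all the points.

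Two other tools are also borrowed. The nonzero eigenvalues of a symmetric integer matrix have product at least one in absolute value, a fact used by Lück [13]. Barycentric spanners are due to Awerbuch and Kleinberg [14].

### 2.2 Source and Target Models

The source has features $X\in\mathbb R^{n\times d}$ and convolved features $Z=S^MX$, where $M\ge1$ is the depth. Given $(X,A)$, its $n$ labels are independent, with

$$\mathbb P(Y_i=1\mid X,A)=\psi'(Z_i^\top\beta^{(1)}).$$

Its loss is $L_n(b)=n^{-1}\sum_i\{\psi(Z_i^\top b)-Y_iZ_i^\top b\}$.

The target is described by a distribution $\nu$ on $\mathbb R^d$, such as the law of the convolved feature vector at a random target node. Independently of the source, we observe $n_0$ i.i.d. pairs $(z_i,y_i)$ with $z_i\sim\nu$ and $\mathbb P(y_i=1\mid z_i)=\psi'(z_i^\top\beta^{(0)})$. Error is measured over the whole target population by $\|u\|_\nu^2=\mathbb E_\nu(z^\top u)^2$.

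## 3 Transfer Learning

The method takes an integer $r\ge0$ and the quantities $s,h,\sigma,\Delta,T$ of Section 4.

### 3.1 Transfer Learning Through an Affine Subspace

**Source domain parameter estimation.** Let $\hat\beta$ minimize $L_n$ over the $s$-sparse vectors $b$ with $\|b\|_2\le1$ and $\|Zb\|_\infty\le T$.

**Concealed subspace estimation.** Let $C_0$ be a large absolute constant. Choose a subspace $\hat V$ of dimension at most $r$ that minimizes the largest distance to it from the set

$$\big\{u:\ \|u\|_0\le2s,\ \|u\|_2\le2,\ \|Zu\|_n\le C_0e^T\sqrt{s\log(nd)/n}\big\}.\tag{1}$$

**Target domain parameter estimation.** Put $\bar h=h$ if $h\ge\sqrt{\log d/n_0}$, and $\bar h=0$ otherwise. Let $\hat\beta^{(0)}$ minimize the target logistic loss over the convex set

$$\mathcal B=\{b=\hat\beta+v+\delta:\ v\in\hat V,\ \|\delta\|_1\le\bar h,\ \|b\|_2\le3\}.$$

### 3.2 A Polynomial-Time Source Step

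The first two steps above use exhaustive search. The following procedure replaces them. Set

$$\kappa=\frac{\sigma^2}{2q^{2M}},\quad m=\Big\lceil\frac{8\Delta\log n}{\kappa}\Big\rceil,\quad\theta=\frac{\sqrt\kappa}{34m},\quad\bar s=\lceil10^3m^3s\log_2n\rceil,$$

$$\lambda=C_0\sqrt{\frac{\log(nd)}n},\qquad\omega=e^T\lambda\sqrt{\bar s},\qquad\rho_*=\frac{4\omega}{\theta^2}.$$

**Step 1. Certificate.** By semidefinite programming, find symmetric matrices $E$ and $P\succeq0$ with

$$Z^\top Z/n+E+P\succeq\kappa I,\qquad\|E\|_\infty\le\lambda,\qquad\operatorname{tr}P\le4\Delta\log n.\tag{2}$$

Let $\Pi$ project onto the eigenvectors of $P$ with eigenvalue above $\kappa/2$. Its rank $m'$ is at most $m$. Start with $J=\emptyset$ and $\rho=1$.

**Step 2. Fit.** Let $\hat\beta$ minimize $L_n$ subject to $\|b\|_2\le1$, $\|Zb\|_\infty\le T$ and $\|b_{J^c}\|_1\le\sqrt s\rho$.

**Step 3. Span the remaining uncertainty.** Let

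$$K=\{u:\ \|u\|_2\le2,\ \|u_{J^c}\|_1\le2\sqrt s\rho,\ \|Zu\|_n\le\theta\rho\}.$$

Find $u_1,\dots,u_{m'}\in K$ such that every point of $\Pi K$ equals $\sum_jc_j\Pi u_j$ for some $|c_j|\le2$. For a compact set spanning $\mathbb R^{m'}$, such a spanner can be found with $O(m^2\log m)$ linear optimizations over the set [14].

**Step 4. Update.** If $\rho<2\rho_*$, output $\hat\beta$ and the span $\hat V$ of the leading $\min(r,m')$ left singular vectors of $[u_1,\dots,u_{m'}]$. Otherwise, for each of $\hat\beta,u_1,\dots,u_{m'}$, add to $J$ its $400m^2s$ coordinates outside $J$ of largest magnitude. Then halve $\rho$ and return to Step 2.

The procedure solves polynomially many convex programs, which we treat as solved exactly.

## 4 Theoretical Properties

The rows of $Z$ are dependent. Moreover, conditioning on the graph does not leave the features Gaussian, because the graph was chosen after seeing them. Our analysis therefore controls all graphs simultaneously. It uses the following assumptions.

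**Assumption 1 (Features).** $X=X^\circ+\sigma G$, where $0<\sigma\le1$, $G$ has i.i.d. $N(0,1)$ entries, and $X^\circ$ is any fixed matrix with $\max_j\|X^\circ e_j\|_n\le1$.

**Assumption 2 (Network).** The graph has maximum degree at most $\Delta$. It may depend arbitrarily on $X$, on the coefficients and on further randomness. With probability at least $1-1/n$, the source logits satisfy $\|Z\beta^{(1)}\|_\infty\le T$.

**Assumption 3 (Sparsity).** Both $\beta^{(0)}$ and $\beta^{(1)}$ are $s$-sparse with Euclidean norm at most one, and $\|\beta^{(0)}-\beta^{(1)}\|_1\le h$.

**Assumption 4 (Target).** For all $u$, $\|u\|_\nu\le L\|u\|_2$, and $z^\top u$ has sub-Gaussian norm at most $L\|u\|_\nu$.

By conditioning on $X^\circ$, Assumption 1 covers well-conditioned Gaussian features and Gaussian mixtures, up to scaling. Assumption 4 imposes no lower eigenvalue bound. We collect the secondary parameters in

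$$\Lambda=\sigma^{-1}e^Tq^M\log(nd),\qquad\text{and write}\qquad\mathcal H=\min\{h^2,\ h\sqrt{\log d/n_0}\}.$$

The logit bound is mild. Since $S^M=\tilde D^{1/2}(\tilde D^{-1}\tilde A)^M\tilde D^{-1/2}$ and $\tilde D^{-1}\tilde A$ is stochastic, $\|S^Mx\|_\infty\le\sqrt q\|x\|_\infty$. For sub-Gaussian features, $T=O(\sqrt{q\log n})$ is therefore valid for every graph. If degrees within each component are comparable, $T=O(\sqrt{\log n})$ is valid. In particular, for such features $\Lambda=n^{o(1)}$ whenever $\sigma$ and $M$ are fixed, $\Delta=o(\log n)$ and $\log d=n^{o(1)}$.

**Theorem 1 (Upper bound).** Suppose Assumptions 1–3 hold. Compute $(\hat\beta,\hat V)$ as in Section 3.1 or, provided $n\ge\Lambda^Cs^2$, as in Section 3.2. With probability at least $1-C/n$,

$$\|Z(\hat\beta-\beta^{(1)})\|_n^2\le\Lambda^C\frac sn,\qquad\operatorname{dist}^2(\beta^{(1)},\hat\beta+\hat V)\le\epsilon_r^2:=\Lambda^C\,\frac sn\,n^{2\Delta/(r+1)}.\tag{3}$$

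If Assumption 4 also holds, then for any $\alpha\in(0,1)$, with probability at least $1-\alpha-C/n$,

$$\|\hat\beta^{(0)}-\beta^{(0)}\|_\nu^2\le C_{L,\alpha}\Big(\frac r{n_0}+\mathcal H+\epsilon_r^2\Big).\tag{4}$$

**Theorem 2 (Lower bound).** Let $X=G$, $\nu=N(0,I_d)$ and $T=3\sqrt{\log n}$. Suppose

$$s\ge\Delta,\quad d\ge Cs^2,\quad n_0\ge C\Delta^6\log^2n,\quad h\le\min\big\{s\sqrt{\log d/n_0},\ \sqrt{n_0/\log d}\big\}.$$

For every estimator of $\beta^{(0)}$, there are coefficients and a rule for forming the graph that satisfy Assumptions 2 and 3, and under which the squared error is at least $c(\Delta/n_0+\mathcal H)$ with probability at least $1/3$.

Fix $\gamma\in(0,1)$ and take $r=\lceil2\Delta/\gamma\rceil$. When $n^{1-\gamma}\ge\Lambda^Csn_0$, the two theorems match in the range of Theorem 2. The minimax rate is then $\Delta/n_0+\mathcal H$, with constants that do not depend on $\Delta$ or $M$.

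The proofs are in the Appendix. Both theorems rest on the next result, which replaces the restricted strong convexity lemma of [1].

**Theorem 3 (Concealed directions).**

(a) Suppose Assumption 1 holds. Fix $r\ge0$, $\tau\ge1/n$ and an integer $t\ge1$ with $t\log(3n^2d)\le n/(2q)$. With probability at least $1-1/n$, the following holds for every graph of maximum degree at most $\Delta$. The set

$$\{v:\ \|v\|_0\le t,\ \|v\|_2\le1,\ \|S^MXv\|_n\le\tau\}$$

lies within distance $C\sigma^{-1}q^{M+3/2}\,n^{\Delta/(r+1)}\,\tau$ of a subspace of dimension at most $r$.

(b) Let $x\in\mathbb R^{n\times r}$ have i.i.d. $N(0,1)$ entries. There is a disjoint union of cliques of size at most $q$, chosen as a function of $x$, such that for all $M\ge1$,

$$\mathbb E\|S^Mx\|_F^2\le\begin{cases}C\Delta^6\log^2n,&r=2\Delta,\\ C_{\Delta,r}\,n^{1-2\Delta/r},&r>2\Delta.\end{cases}$$

**Remark 1.** Fix $\Delta$ and $M$, and take $X=G$. Minimize the $j$th smallest eigenvalue of $Z_J^\top Z_J$ over graphs and over supports with $j\le|J|\le t$. The unit ball of a $j$-dimensional space contains a point at distance one from any space of lower dimension. Theorem 3 therefore shows that the minimum has order $n^{1-2\Delta/j}$ in probability for each fixed $j>2\Delta$, and is $O_P(\log^2n)$ for $j=2\Delta$. Thus a graph can reduce the source information to a polylogarithm in $2\Delta$ directions, but not in $2\Delta+1$. This is the sense in which it conceals $2\Delta$ directions.

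**Remark 2.** If the raw target features have second moment matrix at most $L^2I$, the first inequality of Assumption 4 holds for every target graph. For $h=0$, that inequality alone gives expected excess logistic loss at most $C(L\sqrt{r/n_0}+L^2\epsilon_r^2)$ on the event (3). Consistency therefore needs no condition on the target graph.

We next examine the requirement $n\gtrsim s^2$ on a *matching instance*. Let $n$ be even, $X=G$ and $\nu=N(0,I_d)$. Draw $\beta=\beta^{(0)}=\beta^{(1)}$ uniformly from the vectors with $s$ nonzero entries, each equal to $\pm s^{-1/2}$. Let $A$ be the perfect matching that minimizes $\|SX\beta\|_2$.

**Theorem 4 (Low-degree barrier).** Let $n\to\infty$, $d\ge s^3$, $n_0\le s\log d$ and $1\le D\le s/\sqrt n$. Let $\mathbb P$ be the law of the matching instance, conditioned on a suitable event of probability $1-o(1)$. Under $\mathbb Q$, let $(A,Y)$ have the same law as under $\mathbb P$. Independently of $(A,Y)$ and of each other, let $X$ and the $z_i$ be standard Gaussian and the $y_i$ be fair coins. If $f$ is a polynomial of degree at most $D$ in $X$, whose coefficients depend arbitrarily on all the other data, then

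$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|^2\le Cd^{-1/12}\,\mathbb E_{\mathbb Q}f^2.$$

**Remark 3.** Let $n=s^a$ with $a>1$, and let $d\ge s^3$ be polynomial in $s$. By Theorem 1 with a large constant $r$, the matching instance can be estimated consistently as soon as $n_0\to\infty$. For $a>2$ this takes polynomial time. An accurate estimator would distinguish $\mathbb P$ from $\mathbb Q$ on held-out target labels, and for $a<2$, polynomials of degree $s^{1-a/2}$ cannot do so. This is evidence of hardness in the usual low-degree sense [15]. It is not a lower bound for all efficient algorithms.

**Remark 4.** A point estimate from the source can be useless on the matching instance. Write $Z=Z\beta\beta^\top+SX(I-\beta\beta^\top)$. Given $\beta$, the matrix $X(I-\beta\beta^\top)$ is independent of $(A,Y)$. Also $\mathbb E\|Z\beta\|_2^2\le C\log^2n$ by Appendix D. Hence, for $s\ge\log^3n$, we have $\|\nabla L_n(0)\|_\infty\le C\sqrt{\log d/n}$ with probability tending to one. A source lasso with penalty above this level returns zero, so Trans-GCR reduces to a target-only estimator.

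## 5 Discussion

For GCR with a large source, the worst-case cost of a feature-dependent source network is set by its degree. The target labels need to determine only $O(\Delta)$ parameters in addition to the domain shift.

Several questions remain open. First, we treat two classes and a fully labeled source, and the count $2\Delta$ uses full labeling. Second, the Gaussian component of the features is needed in our proofs, and purely discrete features may behave differently. Third, $\Lambda$ grows exponentially with the depth and the logit bound, so the required source size does too. Finally, we have not optimized the powers of $\Lambda$ or the condition $n_0\gtrsim\Delta^6\log^2n$, and we have not evaluated the method on data.

# Appendix

We prove Theorem 3 first, since the other theorems use it. Standard concentration and contraction inequalities are used as in [16], and the lemmas of Assouad and Fano as in [17].

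## A Proof of Theorem 3

### A.1 Part (a)

We group graphs by the rank $k$ of $\tilde A$. A graph of small rank imposes few constraints on the features, but there are also few such graphs.

**Step 1: Counting.** The graph has an independent set of size at least $n/q$, on which $\tilde A$ is the identity. Hence $k\ge n/q$.

Suppose the rows indexed by $I$ form a basis of the row space, so that $\tilde A=R\tilde A_{I\cdot}$ for some $R$. By symmetry, $\tilde A_{I\cdot}^\top=R\tilde A_{II}$. The left side has rank $k$, so $\tilde A_{II}$ is invertible and

$$\tilde A=\tilde A_{I\cdot}^\top\tilde A_{II}^{-1}\tilde A_{I\cdot}.$$

The graph is thus determined by $I$ and $k$ neighbor sets. Each neighbor set can be listed as a sequence of length $\Delta$, padded with the node itself. The number of graphs of rank $k$ is therefore at most

$$\binom nkn^{\Delta k}\le(eqn^\Delta)^k.$$

**Step 2: Small balls.** The product of the nonzero eigenvalues of $\tilde A$ is, up to sign, a coefficient of its characteristic polynomial, so it is a nonzero integer. Since $\tilde A=\tilde D^{1/2}S\tilde D^{1/2}$, each singular value of $S$ is at least $1/q$ times the corresponding singular value of $\tilde A$. Hence the $k$ nonzero singular values of $S^M$ have product at least $q^{-Mk}$.

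Let $w$ be Gaussian with any mean and covariance $a^2I_n$. The density of $S^Mw$ on the range of $S^M$ is at most $(2\pi a^2)^{-k/2}q^{Mk}$. A $k$-dimensional ball of radius $R$ has volume at most $(2\pi eR^2/k)^{k/2}$. Using $n/k\le q$, we obtain

$$\mathbb P(\|S^Mw\|_n\le4\tau)\le(7q^{M+1/2}\tau/a)^k.\tag{5}$$

**Step 3: Union bound.** Let $\mathcal N$ consist of the $t$-sparse vectors in the unit ball with coordinates in $n^{-2}\mathbb Z$. Then $|\mathcal N|\le(3n^2d)^t\le e^k$. Put

$$\eta=7e^3\sigma^{-1}q^{M+3/2}n^{\Delta/(r+1)}\tau.$$

Suppose that, for some graph, the set $\{v\in\mathcal N:\|S^MXv\|_n\le4\tau\}$ is not within distance $\eta$ of any subspace of dimension at most $r$. We can then choose $v_1,\dots,v_{r+1}$ from this set, each at distance greater than $\eta$ from the span of its predecessors.

Fix a graph and a sequence with this separation property. Given $Gv_1,\dots,Gv_{j-1}$, the vector $Xv_j$ is Gaussian with covariance $a^2I_n$ for some $a\ge\sigma\eta$. We apply (5) successively and sum over graphs and sequences. The bad event has probability at most

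$$\sum_{k\ge n/q}(eqn^\Delta)^k\,e^{k(r+1)}\big(e^{-3}q^{-1}n^{-\Delta/(r+1)}\big)^{k(r+1)}\le\sum_{k\ge n/q}e^{-k}\le2e^{-n/q}.$$

**Step 4: Rounding.** Except with probability $de^{-n/2}$, we have

$$\max_j\|S^MXe_j\|_n\le\max_j\|Xe_j\|_n\le3\quad\text{for every graph}.\tag{6}$$

Rounding a vector of the set in (a) toward zero gives a point of $\mathcal N$ at $\ell_1$ distance at most $t/n^2\le\tau$. By (6), this point $v$ satisfies $\|S^MXv\|_n\le4\tau$. The conclusion follows with distance $\eta+\tau$. The condition on $t$ makes the total failure probability at most $1/n$. ∎

### A.2 Part (b)

For a union of cliques, $S$ is the orthogonal projection that averages within each clique. In particular, $S^M=S$.

**The case $\Delta=1$.** Theorems 1 and 2 of [10] bound the expected squared Wasserstein distance between the standard Gaussian law on $\mathbb R^r$ and its empirical measure on $N$ points. The bound is $C\log^2N/N$ for $r=2$, and $C_rN^{-2/r}$ for $r\ge3$. Match the first $\lfloor n/2\rfloor$ rows optimally to the negatives of the next $\lfloor n/2\rfloor$ rows. The triangle inequality gives the claim, since an unmatched node adds only $r$ to the expectation.

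From now on let $\Delta\ge2$. We plant one nearly balanced group at a random location, show that this barely changes the law of the data, and repeat on the remaining points.

**Step 1: Planting one group.** For $x\in\mathbb R^{N\times r}$, let $F_N(x)$ be the minimum of $\|Sx\|_F$ over unions of cliques of size at most $q$. This function is 1-Lipschitz. For standard Gaussian $x$ and $a\ge0$, define

$$g(N,a)=\mathbb E\sqrt{F_N(x)^2+a}.$$

Fix $\varepsilon_N\in(0,1/2]$ and put $\vartheta=(1-\varepsilon_N)/\Delta$. For a set $B$ of $q$ rows, modify the standard Gaussian law so that, within $B$, the $r$ columns are independent with covariance $I+\vartheta(I-\mathbf 1\mathbf 1^\top)$. Let $f_B$ be the resulting density relative to the standard Gaussian law. Each single row is still standard Gaussian. The covariance has eigenvalue $\varepsilon_N$ along $\mathbf 1$, so the clique $B$ contributes $r\varepsilon_N$ in expectation to $\|Sx\|_F^2$.

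Let $f$ be the average of $f_B$ over all $B$. Let $f_k$ be its Hermite component of degree $k$, and put

$$w_N^2=\sum_{k\ge1}\|f_k\|^2/k.$$

Any 1-Lipschitz function $\Phi$ satisfies $\sum_kk\|\Phi_k\|^2=\mathbb E\|\nabla\Phi\|^2\le1$. The Cauchy–Schwarz inequality then gives $|\mathbb E(f\Phi)-\mathbb E\Phi|\le w_N$.

Take $\Phi=\sqrt{F_N^2+a}$. Under $f_B$, use $B$ as one clique and partition the other rows optimally. Those rows are standard Gaussian and independent of the rows in $B$. Jensen's inequality, applied to the contribution of $B$, yields

$$g(N,a)\le g(N-q,\ a+r\varepsilon_N)+w_N.\tag{7}$$

**Step 2: A formula for $w_N$.** Let $U_\rho$ be the Ornstein–Uhlenbeck operator, which multiplies the degree-$k$ component by $\rho^k$. It maps the relative density of $N(0,I+\Gamma)$ to that of $N(0,I+\rho^2\Gamma)$. For $\|\Gamma\|_{\rm op}<1$, a Gaussian integral shows that these two densities have inner product $\det(I-\rho^2\Gamma^2)^{-1/2}$.

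In $\langle f_B,U_\rho f_{B'}\rangle$, all rows outside $B\cap B'$ integrate out. Let $j=|B\cap B'|$. The inner product is one if $j\le1$. Otherwise it equals $H_j(\rho^2)$, where

$$H_j(y)=\big[(1-y\vartheta^2)^{j-1}\,(1-y(j-1)^2\vartheta^2)\big]^{-r/2}.$$

The power series of $H_j$ has nonnegative coefficients, and $1/(2k)\le1/(k+1)$ for $k\ge1$. For independent uniform sets $B,B'$, the overlap equals $j$ with probability at most $\binom qj(q/N)^j$. Therefore

$$w_N^2\le\sum_{j=2}^q\binom qj\Big(\frac qN\Big)^j\int_0^1H_j(y)\,dy.\tag{8}$$

**Step 3: The case $r=2\Delta$.** Take $N\ge2q^4$ and $\varepsilon_N=q/N$. The factor of $H_j$ that comes from $1-y\vartheta^2$ is at most $(1-\Delta^{-2})^{-\Delta^2}\le4$.

For $1\le i\le\Delta-1$, convexity in $i$ gives

$$-\Delta\log(1-i^2/\Delta^2)\le\frac{\Delta i}{\Delta-1}\log\frac{\Delta^2}{2\Delta-1}\le2i\log\Delta.$$

Hence $H_j\le q^{2j}$ for $j<q$. For $j=q$,

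$$\int_0^1H_q\le4\int_0^1\big(1-y(1-\varepsilon_N)\big)^{-\Delta}dy\le8\varepsilon_N^{1-\Delta}.$$

Substituting into (8),

$$w_N^2\le\sum_{j\ge2}(q^4/N)^j+8(q/N)^2\le4q^8/N^2.$$

Apply (7) for $N=n,n-q,\dots$ until fewer than $2q^4$ rows remain, and leave those rows isolated. Along this sequence, $\sum q/N\le\log n$. We obtain

$$\mathbb EF_n\le\sqrt{2rq^4+r\log n}+2q^3\log n\le C\Delta^3\log n.$$

The Gaussian Poincaré inequality gives $\operatorname{Var}F_n\le1$, which proves the first bound.

**Step 4: The case $r>2\Delta$.** Constants may now depend on $\Delta$ and $r$. Take $\varepsilon_N=N^{-2\Delta/r}$ for $N$ above a constant. The integrals in (8) are bounded for $j<q$, and $\int H_q\le C\varepsilon_N^{1-r/2}$. Hence

$$w_N^2\le C(N^{-2}+\varepsilon_N/N)\le CN^{-1-2\Delta/r}.$$

Iterating (7) gives $\mathbb EF_n\le Cn^{1/2-\Delta/r}$, and we conclude as in Step 3. ∎

## B Proof of Theorem 1

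Write $\beta=\beta^{(1)}$ and $\xi=Y-\psi'(Z\beta)$. We use two lemmas, which are proved in Appendix E.

**Lemma B.1.** With probability at least $1-1/n$, every $v\in\mathbb R^d$ satisfies

$$n^{-1}|\xi^\top Zv|\le C\sqrt{\|v\|_0\log(nd)/n}\ \|Zv\|_n.$$

**Lemma B.2.** Suppose $\log(nd)\le n$. With probability at least $1-1/n$, program (2) is feasible for every graph of maximum degree at most $\Delta$.

We work on the event of Lemma B.1 and the event $\|Z\beta\|_\infty\le T$. On $[-T,T]$ we have $\psi''\ge e^{-T}/4$. Whenever $\beta$ is feasible for a source fit, the error $u=\beta-\hat\beta$ therefore satisfies

$$\tfrac18e^{-T}\|Zu\|_n^2\le n^{-1}|\xi^\top Zu|.\tag{9}$$

### B.1 The Exhaustive Source Step

By (9) and Lemma B.1, $u$ belongs to the set (1). This gives the first bound in (3). For the second, apply Theorem 3(a) with $t=2s$ to one half of that set. If the condition on $t$ fails, then $\epsilon_r\ge2\ge\|u\|_2$, and the bound holds trivially.

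### B.2 The Polynomial-Time Source Step

The quantities $m$, $1/\theta$ and $\bar s/s$ are at most a fixed power of $\Lambda$. For a large enough exponent, the condition $n\ge\Lambda^Cs^2$ therefore implies

$$8\lambda\bar s\le\theta^2,\qquad\rho_*\le1,\qquad\bar s\log(3n^2d)\le n/(2q).\tag{10}$$

We may also assume (6) and the event of Lemma B.2. Since $\rho_*\ge n^{-1/2}$, there are at most $\log_2n$ updates. Each adds at most $800m^3s$ coordinates. Thus $|J|+s\le\bar s$ and $\rho\ge\rho_*$ in every round.

**Sparsification.** We use Maurey's sampling argument. Suppose $\|u_{J^c}\|_1\le2\sqrt s\rho$. Draw $s$ independent vectors, each equal to $\|u_{J^c}\|_1\operatorname{sign}(u_j)e_j$ with probability $|u_j|/\|u_{J^c}\|_1$ for $j\notin J$. Let $v$ be $u_J$ plus their average, with $v=u$ if $u_{J^c}=0$. By (6),

$$\|v\|_0\le\bar s,\quad\mathbb Ev=u,\quad\mathbb E\|v-u\|_2^2\le4\rho^2,\quad\mathbb E\|Z(v-u)\|_n^2\le36\rho^2.\tag{11}$$

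We now prove by induction that $\|\beta_{J^c}\|_2\le\rho$ in every round. This holds at the start.

**The error lies in $K$.** By the induction hypothesis and sparsity, $\beta$ is feasible in Step 2. The error $u=\beta-\hat\beta$ thus satisfies the first two constraints defining $K$. Apply Lemma B.1 to the random vector $v$ in (11), average over $v$, and use (9). This gives

$$\|Zu\|_n^2\le\omega(\|Zu\|_n+\rho).$$

Since $\rho\ge\rho_*\ge\omega$, it follows that $\|Zu\|_n\le2\sqrt{\omega\rho}\le\theta\rho$. Hence $u\in K$.

**The spanner captures the error.** By Step 3,

$$u=\sum_jc_ju_j+e,\qquad|c_j|\le2,\qquad\Pi e=0.$$

Since $K$ is convex and symmetric, $e\in3mK$. By (2) and the definition of $\Pi$,

$$\frac\kappa2\|e\|_2^2\le\|Ze\|_n^2+\lambda\|e\|_1^2\le9m^2\theta^2\rho^2+2\lambda|J|\,\|e\|_2^2+72\lambda m^2s\rho^2.$$

By (10), $2\lambda|J|\le\kappa/4$ and $72\lambda s\le9\theta^2$. Therefore

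$$\|e\|_2^2\le72m^2\theta^2\rho^2/\kappa\le\rho^2/16.$$

**The update halves the radius.** A vector of $\ell_1$ norm $a$ has Euclidean norm at most $a/\sqrt t$ after its $t$ largest entries are removed. Apply this to the parts outside $J$ of $\hat\beta$ and of the $u_j$, in the identity $\beta=\hat\beta+\sum_jc_ju_j+e$. Outside the updated set, $\beta$ has norm at most

$$\frac{(1+4m)\sqrt s\rho}{\sqrt{400m^2s}}+\frac\rho4\le\frac\rho2.$$

This completes the induction.

**The last round.** The final $\rho$ is deterministic, and $\rho^2\le4\rho_*^2\le\Lambda^Cs/n$. Since $u\in K$, the first bound in (3) follows.

By (11), each $u_j$ has an $\bar s$-sparse approximation $v_j$ with $\|v_j-u_j\|_2\le7\rho$ and $\|Z(v_j-u_j)\|_n\le7\rho$. Apply Theorem 3(a) to the vectors $v_j/9$, with $t=\bar s$ and $\tau=\rho$. It gives a subspace of dimension at most $r$ within distance $\eta=\Lambda^Cn^{\Delta/(r+1)}\rho$ of every $u_j$.

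The principal subspace $\hat V$ minimizes the sum of squared distances, so $\sum_j\operatorname{dist}^2(u_j,\hat V)\le m\eta^2$. Hence $\operatorname{dist}(u,\hat V)\le2m\eta+\rho/4$. This proves (3).

### B.3 The Target Step

Condition on source data for which (3) holds. Let $b^*$ be the projection of $\beta^{(1)}$ onto $\hat\beta+\hat V$, shifted by $\beta^{(0)}-\beta^{(1)}$ when $\bar h=h$. The projection moves $\beta^{(1)}$ by at most two. Hence $b^*\in\mathcal B$, and

$$\|b^*-\beta^{(0)}\|_2\le a:=\epsilon_r+h-\bar h.$$

Let $\mathcal E(b)$ be the excess population logistic loss on the target. For $b\in\mathcal B$,

$$c_L\|b-\beta^{(0)}\|_\nu^2\le\mathcal E(b)\le\tfrac18\|b-\beta^{(0)}\|_\nu^2.\tag{12}$$

The upper bound follows from $\psi''\le1/4$. For the lower bound, use $\psi''\ge e^{-R}/4$ on the event that both logits lie in $[-R,R]$. The complement of this event has probability at most $10L^2/R^2$. By the Cauchy–Schwarz inequality and Assumption 4, it carries at most half of $\|b-\beta^{(0)}\|_\nu^2$ once $R=R(L)$ is large.

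Let $W(t)$ be the supremum, over $b\in\mathcal B$ with $\|b-b^*\|_\nu\le t$, of the absolute deviation of the empirical loss difference between $b$ and $b^*$ from its mean. Write $b-b^*=v+\delta$ with $v\in\hat V$ and $\|\delta\|_1\le2\bar h$. Let $Q$ be the orthogonal projection in $L^2(\nu)$ onto the linear functions with coefficients in $\hat V$. Then

$$z^\top(b-b^*)=Q[z^\top(b-b^*)]+\sum_j\delta_j(I-Q)[z^\top e_j].$$

The first term lies in a ball of radius $t$ in a space of dimension at most $r$. Each $(I-Q)[z^\top e_j]$ is a linear function with $L^2(\nu)$ norm at most $L$, so its sub-Gaussian norm is at most $L^2$. The loss is 1-Lipschitz in the logit. Symmetrization and contraction therefore give

$$\mathbb EW(t)\le Ct\sqrt{r/n_0}+CL^2\bar h\sqrt{\log d/n_0}.\tag{13}$$

Suppose $\|\hat\beta^{(0)}-b^*\|_\nu>t$. By convexity, some $b\in\mathcal B$ with $\|b-b^*\|_\nu=t$ has empirical loss no larger than that of $b^*$. By (12), this forces $W(t)\ge c_Lt^2/2-C_La^2$. By (13) and Markov's inequality, this event has probability at most $\alpha$ when

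$$t^2=C_{L,\alpha}\big(r/n_0+\bar h\sqrt{\log d/n_0}+a^2\big).$$

Since $\bar h\sqrt{\log d/n_0}+(h-\bar h)^2=\mathcal H$, we obtain (4).

For Remark 2, note that $\mathcal E(\hat\beta^{(0)})\le\mathcal E(b^*)+W(6L)$. When $\bar h=0$, neither (13) nor the upper bound in (12) uses the sub-Gaussian condition. ∎

## C Proof of Theorem 2

Bernoulli laws with logits $a$ and $a'$ have Kullback–Leibler divergence at most $(a-a')^2/8$. Both constructions below use unions of cliques. For these, $\|Z\beta^{(1)}\|_\infty\le\|X\beta^{(1)}\|_\infty\le T$ with probability at least $1-1/n$. It suffices to prove each term of the bound separately.

**The term $\Delta/n_0$.** Form the graph of Theorem 3(b) from the first $2\Delta$ columns of $X$. The law of $(X,A)$ does not depend on the coefficients, and $\mathbb E\|Ze_j\|_2^2\le n_0$ for $j\le2\Delta$.

Let $\beta^{(0)}=\beta^{(1)}$ be uniform on $\{\pm a\}^\Delta\times\{0\}^{d-\Delta}$, with $a=1/(10\sqrt{n_0})$. Changing one sign gives a law of all the data at divergence at most $\frac18(2a)^2\cdot2n_0=1/100$, and hence at total variation distance at most $1/10$.

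By Assouad's argument, any estimator gets at least $0.45\Delta$ signs wrong in expectation. It can get at most $\Delta$ wrong, so it gets at least $\Delta/10$ wrong with probability greater than $1/3$. On that event its squared error is at least $a^2\Delta/10$.

**The term $\mathcal H$.** This is the standard argument of [3, 4]. Assume $h>0$, and take $\beta^{(1)}=0$ and the empty graph, so that the source carries no information. Put

$$a=\min\{h,c_1\sqrt{\log d/n_0}\},\qquad k=\min\{s,\lfloor h/a\rfloor\}.$$

By the Varshamov–Gilbert bound, there are $e^{ck\log d}$ subsets of size $k$ with pairwise symmetric differences at least $k/2$. Let $\beta^{(0)}$ be $a$ times the indicator of one of them. The conditions on $h$ give $ka\le h$ and $c\mathcal H\le ka^2\le1$. Pairwise divergences are at most $n_0ka^2/4$. For small $c_1$, Fano's lemma gives squared error at least $ka^2/8$ with probability at least $1/2$. ∎

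## D Proof of Theorem 4

**Step 1: Conditioning.** For each edge $\{i<j\}$, replace the rows $X_i,X_j$ by $(X_i-X_j)/\sqrt2$ and $(X_i+X_j)/\sqrt2$. Call the resulting matrix $X'$. Given $A$, this is an orthogonal change of variables, so it preserves polynomial degree. Write $x=X'\beta=(u,v)$, where $u$ collects the differences and $v$ the sums.

Condition on $\mathcal I=(A,v,(|u_i|)_i,Y)$. This is independent of $\beta$, because $X\beta$ is standard Gaussian for every $\beta$. Exchanging the values of $X\beta$ at two matched nodes preserves the optimal matching and the source logits. Given $\mathcal I$, the signs of the $u_i$ are therefore independent and uniform.

The matching in Appendix A.2 is perfect, so minimality gives $\mathbb E\|v\|_2^2=\mathbb E\|SX\beta\|_2^2\le C\log^2n$. Also $\sum_iu_i^4\le2\|X\beta\|_4^4$. Hence the $\mathcal I$-measurable event

$$\|v\|_2^2\le\sqrt n,\qquad\sum_iu_i^4\le7n$$

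has probability $1-o(1)$. This is the event in the theorem. Extend $\mathbb Q$ by giving $\mathcal I$ its law under $\mathbb P$, and fix a value of $\mathcal I$ in this event.

**Step 2: The source features.** Given $\beta$ and $x$, the rows of $X'$ are independent with laws $N(x_i\beta,I-\beta\beta^\top)$. Let $h_\alpha$ denote the orthonormal Hermite polynomials on $\mathbb R^n$. On polynomials of degree at most $D$, expectation given $(\beta,\mathcal I)$ is the $L^2(\mathbb Q)$ inner product with

$$R_\beta=\sum_{|\alpha|\le D}\mathbb E[h_\alpha(x)\mid\mathcal I]\,h_\alpha(X'\beta).$$

These functions satisfy

$$\langle R_\beta,R_{\beta'}\rangle=\sum_{k\le D}c_k\langle\beta,\beta'\rangle^k,\qquad c_k=\sum_{|\alpha|=k}\mathbb E[h_\alpha(x)\mid\mathcal I]^2,\qquad c_0=1.$$

Let $\tilde x$ be a conditionally independent copy of $x$. For $0<t\le1/2$, Mehler's formula and the inequality $\cosh y\le e^{y^2/2}$ give

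$$\sum_kc_kt^k\le(1-t^2)^{-n/2}\,\mathbb E\Big[e^{t\langle x,\tilde x\rangle/(1-t^2)}\,\Big|\,\mathcal I\Big]\le\exp\Big(nt^2+2t\|v\|_2^2+2t^2\sum_iu_i^4\Big).$$

Taking $t=n^{-1/2}$ shows that $c_k\le Cn^{k/2}$. If the supports of $\beta$ and $\beta'$ share $j$ coordinates, then $|\langle\beta,\beta'\rangle|\le j/s$. Since $D^k\ge k!$ for $k\le D$,

$$|\langle R_\beta,R_{\beta'}\rangle|\le C\sum_{k\le D}(j/D)^k\le Ce^j.$$

**Step 3: The target sample.** Its likelihood ratio is

$$R_\beta^0=\prod_i\{1+(2y_i-1)\tanh(z_i^\top\beta/2)\}.$$

Under the Gaussian law, $\tanh(\cdot/2)$ has mean zero and variance at most $1/4$. Its Hermite expansion therefore gives

$$0\le\langle R_\beta^0,R_{\beta'}^0\rangle\le\big(1+|\langle\beta,\beta'\rangle|/4\big)^{n_0}\le d^{j/4}.$$

**Step 4: Averaging.** Both inner products equal one when $j=0$. The overlap equals $j$ with probability at most $(s^2/d)^j\le d^{-j/3}$. The function $R=\mathbb E_\beta[R_\beta R_\beta^0]$ has mean one, so

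$$\|R-1\|^2\le C\sum_{j\ge1}(e\,d^{-1/12})^j\le Cd^{-1/12}.$$

Given $\mathcal I$, the difference between the two expectations of $f$ is $\langle f,R-1\rangle$. Applying the Cauchy–Schwarz inequality and averaging over $\mathcal I$ completes the proof. ∎

## E Proof of Additional Lemmas

### E.1 Proof of Lemma B.1

Condition on $(X,A)$. For a unit vector $a$, Hoeffding's inequality gives $\mathbb P(a^\top\xi>y)\le e^{-2y^2}$. For each of the at most $d^k$ supports of size $k$, take a $1/2$-net of the unit sphere in the span of the corresponding columns of $Z$. Each net needs at most $5^k$ points, and the norm of the projection of $\xi$ onto the span is at most twice the maximum of $a^\top\xi$ over the net. Take $y^2=Ck\log(nd)$ and sum over net points, supports and $k\ge1$. ∎

### E.2 Proof of Lemma B.2

Fix a graph. For $g\in\mathbb R^{n\times d}$, put

$$\Sigma(g)=n^{-1}(X^\circ+\sigma g)^\top S^{2M}(X^\circ+\sigma g),\qquad\bar\Sigma=\mathbb E\Sigma(G).$$

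Since $S_{ii}\ge1/q$, Jensen's inequality gives $\operatorname{tr}(S^{2M})/n\ge(\operatorname{tr}S/n)^{2M}\ge q^{-2M}$. Hence $\bar\Sigma\succeq2\kappa I$.

Each entry of $\Sigma(G)-\bar\Sigma$ is the sum of a linear form with variance at most $4/n$ and a centered quadratic form. The quadratic form has operator norm at most $1/n$ and Frobenius norm at most $n^{-1/2}$. By the Hanson–Wright inequality and a union bound over entries, the closed set

$$\mathcal G=\{g:\|\Sigma(g)-\bar\Sigma\|_\infty\le\lambda\}$$

has Gaussian measure at least $1/2$.

By Gaussian isoperimetry, except with probability $n^{-2\Delta n}$, we can write $G=g+F$ with $g\in\mathcal G$ and $\|F\|_F^2\le4\Delta n\log n$. There are at most $n^{\Delta n}$ graphs. With probability at least $1-1/n$, such a decomposition therefore exists for every graph.

Since $\sigma\le1$ and $\|S\|_{\rm op}\le1$, we have $\Sigma(g)\preceq2\Sigma(G)+2F^\top F/n$. Thus $P=F^\top F/n$ and $E=(\bar\Sigma-\Sigma(g))/2$ satisfy (2). ∎
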